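# The capacity of time-delay recurrent neural networks for storing complex sequences over a large vocabulary

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the $p$th order time-delay recurrent neural network of $l$-step feedback on random sequences in which patterns recur. The patterns are drawn independently and uniformly from $q$ linearly independent bipolar patterns, where $l\ge3$ and $1\le p<l$ are fixed and $q\to\infty$. Each target is part of the next input, so Cover's counting argument does not apply. We prove that, at every coding level in $(0,1)$, a neuron nevertheless has a sharp threshold for learning with a vanishing error rate. The threshold is the same as for independent examples, and local learning rules attain it. For $p<l/2$ and balanced patterns on $e^{o(q)}$ neurons, the error-free capacity of the whole network is $(2d_K+o(1))q^p$, where $K=\binom lp$ and $d_K<K$ is the critical mean degree of random $K$-XORSAT. For $p>l/2$, with probability tending to one, a sequence is storable exactly when it obeys Ma's match law.

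*Keywords:* Recurrent neural network; Time delay; Complex sequence; Memory capacity; Local learning rule

## 1. Introduction

A memory for temporal information has to cope with repetition. In speech, text or motor programs the same pattern occurs many times, and only the context tells which successor is due. Such sequences are called complex [20]. The time-delay recurrent neural network (TDRNN) supplies the context by feeding its last $l$ states back to $n$ threshold neurons of order $p$. Ma [14] formulated a match law, which requires the order of the sequence to be at most $l$. He proved that the network of full order $nl$ stores every bipolar sequence obeying it, and that the asymptotic capacity is at least $n+1$ when $p=l=1$. His experiments with sequences of ten numerals showed the storable length rising quickly with $p$. They left open how long a complex sequence a network of given order and delay can store.

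Earlier theory does not answer this question. The results of Cover [6] and Gardner [9] need targets that are independent of the inputs. The distinction matters: for a perceptron trained on a periodic random bit sequence, simulations give about $1.7$ bits per weight instead of $2$ [19]. Work on higher order sequence memories [4,16] treats independent patterns, which do not recur, and prescribed learning rules. The closest mathematical result is that of Gamarnik [8], who used local weak convergence to prove a threshold for approximate feasibility of sparse random linear programs. There the constraints are independent and the variables bounded. Here the constraints overlap, the weights are unbounded, and storage allows no error.

In this paper we determine the capacity for uniformly random sequences over $q$ linearly independent patterns, as $q\to\infty$. The main result is a decoupling theorem: for learning with a vanishing error rate, feedback does not move the threshold, at any order $p<l$ and any coding level in $(0,1)$. We also find the error-free capacity for balanced patterns when $p<l/2$, and for arbitrary coding levels when $p>l/2$.

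Several ideas are borrowed. The constant $d_K$ comes from random XORSAT [18] and random complexes [12], and we use the rank formula of [5]. Kernels of operators on random trees appear in [3,12], and the integrality bound (3) is Lück's [13]. The passage from expansion to $\ell_1$ estimates follows [2]. Minimal representatives, heavy faces and induction on links come from the theory of high-dimensional expanders [7,10].

Section 2 describes the model and treats the high orders. Section 3 gives the decoupling theorem, and Section 4 the error-free capacity. We conclude in Section 5. The longer proofs are in two appendices.

## 2. The TDRNN, complex sequences and the match law

Each neuron outputs the sign of a polynomial of degree at most $p$ in the $nl$ components of the last $l$ states. Fix $l\ge3$ and $1\le p<l$, and put
$$K=\binom lp,\qquad N=q^p .$$
Let $\xi(1),\dots,\xi(q)\in\{-1,1\}^n$ be linearly independent. The *coding level* of neuron $i$ is the fraction of symbols $a$ with $\xi_i(a)=1$. We write "whp" for "with probability tending to one as $q\to\infty$".

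**Definition 1.** Let $s_1,\dots,s_{m+l}$ be independent and uniform in $\{1,\dots,q\}$, and let $\mathscr S=\xi(s_1)\cdots\xi(s_{m+l})$. For $t\le m$, *window* $t$ carries the word $X_t=(s_t,\dots,s_{t+l-1})$ and, for neuron $i$, the *label* $y_t=\xi_i(s_{t+l})$. The neuron makes an *error* at $t$ if its output on this window differs from $y_t$. The sequence is *storable* if every neuron has weights that make no error.

The match law says that $X_1,\dots,X_m$ are distinct.

A *face* assigns symbols to at most $p$ of the $l$ places of a word. Faces of size $p$ are *cells*, and smaller faces, including the empty one, are *proper*. The *type* of a cell is its set of places. Each word contains one cell of each of the $K$ types.

A monomial of degree at most $p$ involves at most $p$ symbols. Conversely, by linear independence, every function of one symbol is linear in its pattern. So the polynomials available to a neuron are exactly the functions
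$$f_w(X)=\sum_{\text{cells }v\subset X}w_v .$$
Define matrices by $(\Phi w)_t=f_w(X_t)$ and $(Vw)_t=y_tf_w(X_t)$. A small constant removes ties, so the least number of errors is $\min_w\#\{t:(Vw)_t\le0\}$. A *certificate* is a vector $a\ge0$ with $V^{\rm T}a=0$. By Gordan's theorem, errors are unavoidable exactly when a nonzero certificate exists.

Joining each window to its cells gives a bipartite graph. A set of windows is *connected* if it is connected through shared cells. A *circuit* is a minimal dependent set of rows of $\Phi$. It is connected, and each of its cells lies in at least two of its windows. The windows of any set also fall into *clusters*, the maximal chains of windows that overlap in time. Different clusters cover disjoint intervals, each of length at least $l$.

**Theorem 1.** *Let $p>l/2$ and let $m=m(q)$ be arbitrary. Whp, $\mathscr S$ is storable if and only if it obeys the match law.*

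**Proof.** If $m/q^{l/2}\to\infty$, then whp two disjoint windows are equal and have different successors, so both properties fail. Passing to subsequences, assume $m=O(q^{l/2})$. The expected number of pairs of equal $(l+1)$-blocks is at most $m^2q^{-l-1}\to0$. Hence whp storability implies the match law. For the converse it suffices to exclude circuits of distinct words.

For a set of $u$ windows in $r$ clusters, let $e$ be the number of covered positions minus the number of distinct symbols on them. For bounded $u$, the expected number of such sets is $O(m^rq^{-e})$. So whp they all satisfy $e\le rl/2$.

A connected set with $u\ge2$ has $e\ge p(r-1)$ and $e\ge u/2l$. These inequalities give $r\le2p$ and $u\le2pl^2$. Thus no connected set has $2pl^2+1$ windows, and all circuits have bounded size.

Take a window of a circuit of distinct words, and a place $i$. A second window agrees with it at $i$ and differs at some $i'$. Since $p\ge2$, a third agrees with it at both $i$ and $i'$. So every symbol occurs at least three times, and $e\ge2rl/3$. This is a contradiction. □

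For these sequences, order $\lfloor l/2\rfloor+1$ is therefore as good as the full order $nl$, and the storable length is of order $q^{l/2}$.

## 3. Local learning rules and a decoupling theorem

Let $m/N\to c>0$, and consider a neuron whose coding level tends to $\beta\in(0,1)$. We call Definition 1 the *sequence model*. In the *independent model*, the $m$ words are uniform, the labels equal $1$ with probability $\beta+o(1)$, and all of these are independent. We give each window two further independent uniform marks, for randomization.

By Lemma A.1, both graphs converge locally to the following random tree $\mathbb T$. Each window has one cell of each type, each cell has a Poisson($c$) number of further windows, and all labels and marks are independent.

A *factor* is a measurable, isomorphism-invariant function of the marked tree rooted at a window or at a cell. For a factor on windows, $\mathbb E$ denotes $c$ times its expectation. For a factor on cells, $\mathbb E$ is the sum of its expectations over the $K$ types. Sums over the finite graph thus correspond to $N\mathbb E$. The mass transport principle [1] gives
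$$\mathbb E[a\,Vw]=\mathbb E[w\,V^{\rm T}a]$$
under absolute convergence. It also holds in any local weak limit of the finite graphs with additional marks.

A *local learning rule* computes each $w_v$ as a bounded function of a ball of fixed radius around $v$. Every factor is a limit in probability of such local functions.

**Definition 2.** For a factor set $Z$ of windows, let
$$\operatorname{err}(Z)=\inf_w\mathbb E\,1\{t\in Z,\ (Vw)_t\le0\},$$
the infimum being over factors. Let $c_K(\beta)$ be the infimum of the $c$ for which $\operatorname{err}(\text{all windows})>0$.

**Theorem 2.** *In the sequence model, and also in the independent model, the following hold.*

(i) *If $c<c_K(\beta)$, then for each $\varepsilon>0$ some local learning rule makes at most $\varepsilon m$ errors whp.*

(ii) *If $c>c_K(\beta)$, then for some $\varepsilon>0$, whp every choice of weights makes at least $\varepsilon m$ errors.*

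Part (i) follows from the definition and local convergence. The difficulty in (ii) is that arbitrary weights may spread over unboundedly many scales and have no local limit. We first extract a part of the tree on which this can be excluded.

For a set $Z$ of windows, let $F$ be the set of their cells, and let $V_Z$ be the submatrix on $Z\times F$. A *chain* of length $k$ is a path $v_1,t_1,\dots,v_k,t_k$ in which $t_i$ is the only window of $Z$ at $v_i$ with label $y_{t_i}$. Its labels necessarily alternate.

A factor set $Z$ with $\mathbb E1_Z>0$ is *rigid* if:

- **(R1)** every cell lies in at most $\Delta$ windows of $Z$, for some constant $\Delta$;
- **(R2)** some bounded factor certificate has support $Z$;
- **(R3)** $V_Z$ is injective on $\ell^2(F)$;
- **(R4)** its chains have bounded length.

**Lemma 1.** *If $\operatorname{err}(\text{all windows})>0$, a rigid set exists.*

**Proof.** For factor sets $Y\subset Z$, the minimax theorem gives
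$$\inf_{w\text{ bounded}}\mathbb E\big[1_Z(1_Y-Vw)_+\big]=\max\{\mathbb E[a1_Y]:0\le a\le1_Z,\ V^{\rm T}a=0\}.$$
If this value is zero, we can add a large multiple of a near-minimizer to weights that are nearly optimal for $Z\setminus Y$. Therefore
$$\text{if all bounded factor certificates on }Z\text{ vanish on }Y,\text{ then }\operatorname{err}(Z)=\operatorname{err}(Z\setminus Y).\tag{1}$$

Consider sets that do not depend on the second marks. The function err is 1-Lipschitz for the measure of the symmetric difference. Delete the windows that meet a cell of degree above a large $\Delta$. For small $\eta>0$, the remaining set $Z_0$ has $\phi(Z_0)>0$, where $\phi(Z)=\operatorname{err}(Z)-\eta\mathbb E1_Z$.

Among the subsets of $Z_i$ with $\phi\ge\phi(Z_i)$, choose $Z_{i+1}$ with measure within $2^{-i}$ of the infimum. Then $Z=\bigcap Z_i$ has positive measure, satisfies (R1), and
$$\operatorname{err}(Z)-\operatorname{err}(Z\setminus Y)>\eta\,\mathbb E1_Y\quad\text{for all }Y\subset Z\text{ of positive measure}.\tag{2}$$

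*Property (R4).* On a chain, the weights $w_{v_i}=-2^iy_{t_i}$ give $Vw>0$ on every window of $Z$ at $v_1,\dots,v_k$ except $t_k$. If chains of length $k$ occur, use the first marks to select a family of mutually distant ones with intensity $\iota>0$. Let $Y$ be the set of windows of $Z$ at their cells. Adding large multiples of these weights shows that the left side of (2) is at most $\iota$. As $\mathbb E1_Y\ge k\iota$, we get $k<1/\eta$.

*Property (R2).* Among bounded certificates on $Z$ that ignore the second marks, take one of maximal support. Let $Y_1$ be the rest of $Z$. Let $Y_2$ be the set of $t\in Z$ at which every vector in the $\ell^2$ kernel of $V_Z^{\rm T}$ vanishes.

Delete the set $R$ of windows with second mark below $\varepsilon$. Let $a$ be any bounded factor certificate on $Z\setminus R$. Averaging over the second marks shows that $a=0$ on $Y_1$. Put $\zeta=1_{Y_2}(\varepsilon-1_R)$ and $Q=I-V_ZV_Z^{\rm T}/(K\Delta)$. Then $0\le Q\le I$ and $Qa=a$, so
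$$\varepsilon\,\mathbb E[a1_{Y_2}]=\mathbb E[a\zeta]=\mathbb E[a\,Q^j\zeta].$$
The entries of $\zeta$ are conditionally independent and centered. By the spectral theorem,
$$\mathbb E(Q^j\zeta)^2\le\mathbb E\big[1_{t\in Y_2}\|Q^je_t\|_2^2\big]\to0 .$$
Hence $a=0$ on $Y_2$ as well. Apply (1) to $Z\setminus R$ and let $\varepsilon\to0$. By (2), $Y_1\cup Y_2$ is null, which proves (R2).

*Property (R3).* Let $w\in\ell^2$ satisfy $V_Zw=0$, and let $v_0$ be a cell of $t_0\in Z$. As $Y_2$ is null, there is $b\in\ell^2$ with $V_Z^{\rm T}b=0$ and $b_{t_0}\ne0$. The edge function $b_ty_tw_v$ is summable, and it sums to zero at every vertex. Cut the edge $t_0v_0$ and, on one side, subtract the sums at cells from the sums at windows. This gives $b_{t_0}w_{v_0}=0$. □

Using local approximations of slowly growing radius, we copy $Z$ into the finite graph. The copy, also written $Z$, satisfies (R1), and the graph with this copy converges locally to $(\mathbb T,Z)$.

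Take a second, independent sample of $c'N$ windows from the independent model, with $c'>0$. Keep those whose cells all lie in $F$ and in no other window of that sample. Retain each of these independently with a fixed probability $\pi>0$, and call the result $E$.

Call $g$ a *null vector* if $f_g\equiv0$, and put
$$[w]_L=\sum_{v\in F}\min(|w_v|,L).$$

**Proposition 1.** *Let $Z$ be rigid, in either model, with any $1\le p<l$. For each $\varepsilon>0$ there is $\delta>0$ such that whp every $w$ with*
$$\sum_{t\in Z\cup E}\min\{(Vw)_t^-,1\}\le\delta N$$
*satisfies $[w-g]_1\le\varepsilon N$ for some null vector $g$.*

Here $x^-=\max(-x,0)$. The proof is in Appendix B.

**Proof of Theorem 2(ii).** Choose $c_0<c$ at which err is positive. Build $Z$ on the first $c_0N$ windows. Take the second sample from the remaining windows, using disjoint $(l+1)$-blocks in the sequence model.

Suppose that $w$ makes at most $\delta N$ errors. Scale it so that $Vw\ge1$ on all other windows. Proposition 1 gives
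$$|Z|-\delta N\le\sum_{t\in Z}\min\{|(Vw)_t|,1\}\le\Delta[w-g]_1\le\Delta\varepsilon N.$$
This is false for small $\varepsilon$ and $\delta$. □

So the threshold depends on the order and the delay only through the scale $q^p$ and the number $K$ of weight tables. No symmetry of the labels has been used.

## 4. Memory capacity of the TDRNN of order below $l/2$

For balanced patterns we can evaluate the threshold and remove all errors. Put
$$\nu(d)=\max_{0\le\alpha\le1}\Big\{e^{-d\alpha^{K-1}}+d\alpha^{K-1}-d\big(1-\tfrac1K\big)\alpha^K-1\Big\},\qquad d_K=\inf\{d:\nu(d)>0\}.$$
Taking $\alpha=1$ shows that $d_K<K$.

**Theorem 3.** (i) *$c_K(1/2)=2d_K$.*

(ii) *Let $p<l/2$ and $\log n=o(q)$, and let all coding levels tend uniformly to $1/2$. If $m/q^p\to c$, then*
$$\mathrm P(\mathscr S\text{ is storable})\to\begin{cases}1&\text{if }c<2d_K,\\0&\text{if }c>2d_K.\end{cases}$$

A uniformly random vocabulary with $q\le n\le e^{o(q)}$ satisfies all our hypotheses whp, by Komlós's theorem [11] and Hoeffding's inequality.

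We write $w^M$ for $w$ clipped to $[-M,M]$. We also use the following fact. The nonzero eigenvalues of a positive semidefinite integer matrix $A$ have a positive integer product. Hence, for $0<s<1$,
$$\#\{\text{eigenvalues of }A\text{ in }(0,s]\}\le\operatorname{tr}A/\log(1/s).\tag{3}$$

**Proof.** *Step 1: the rank.* Consider the random 0/1 matrix with $K$ ones in each row and Poisson($d$) ones in each column. By [5, Theorem 1.1 and Example 1.5], the number of rows minus the real rank, divided by the number of columns, tends to $\nu(d)$ in probability.

The independent model of density $d$ has the same local limit. Deleting the rows that meet columns of large degree changes the normalized nullities arbitrarily little. After this deletion the spectral moments of the two Gram matrices have the same limits. By (3), the normalized nullities converge to the atom at zero of the limiting measure. Thus, in the independent model,
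$$\dim\ker\Phi^{\rm T}/N\to K\nu(d)\quad\text{in probability}.\tag{4}$$

*Step 2: $c_K(1/2)\le2d_K$.* Let $\nu(c/2)>0$, and use the independent model with fair labels. A family of sign vectors shatters at least as many sets as it has members [17]. So there are no more separable labelings than linearly independent sets of rows.

By (4) and the bounded differences inequality, a uniformly random set of rows is independent with probability at most $e^{-\gamma N}$, for some $\gamma>0$. For small $\varepsilon$, the labels are therefore whp at Hamming distance more than $\varepsilon m$ from every separable labeling. No local rule can then make fewer errors, so err is positive at $c$.

*Step 3: for $c<2d_K$, the tree has no nonzero integrable factor certificate.* Suppose that $a$ is one. Choose $c<c_1<\min(2c,2d_K)$. Take the independent model with $m_1\sim c_1N$ windows and fair labels, together with further independent fair signs $\zeta_t$. Consider the concave function
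$$\Gamma(b)=\langle\zeta,b\rangle-2\sum_t(|b_t|-M)_+-\lambda\|\Phi^{\rm T}b\|_1 .$$

Keep all windows with $y_t\zeta_t=1$, and thin the others at random so that the total density is $c$. On the kept windows, the products $y_t\zeta_t$ are independent of the labeled graph and have a fixed positive mean. Put $b_t=y_ta'_t$ there, where $a'\ge0$ is a bounded local $L^1$ approximation of $a$, and put $b_t=0$ elsewhere. Choose $M\ge1$ large, and then choose $a'$ according to $\lambda$. For large $q$ this gives
$$\mathrm E\max\{\Gamma(b):y_tb_t\ge0\text{ for all }t\}\ge\gamma N,\tag{5}$$
where $M$ and $\gamma>0$ do not depend on $\lambda$.

We now use the classical valuation property of maxima. On a closed convex set containing $0$, the maxima of $\Gamma$ over $b_t\ge0$ and over $b_t\le0$ add up to the unrestricted maximum plus the maximum over $b_t=0$. Indeed, the segment between the two maximizers meets $b_t=0$. Applying this to each coordinate turns the left side of (5) into
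$$\mathrm E\max\{\Gamma(b):\operatorname{supp}b\subset A\},$$
where $A$ is a uniformly random set of windows, independent of $\zeta$.

A maximizer has $\Gamma(b)\ge0$. It therefore satisfies
$$\Gamma(b)\le\langle\zeta,b^M\rangle,\qquad\|b\|_1\le2Mm_1,\qquad\|\Phi^{\rm T}b\|_1\le Mm_1/\lambda .$$
By (4), the rows in $A$ have nullity $o(N)$. For any $\varepsilon$ and large $\lambda$, Lemma A.3 places $b^M$ within $\ell_1$ distance $2M\varepsilon N$ of one of $e^{\varepsilon N}$ vectors. These vectors are bounded by $M$ and independent of $\zeta$. The expected maximum is then $O(M\sqrt\varepsilon N)$, contrary to (5).

By (1), err vanishes for $c<2d_K$. This proves (i), and Theorem 2 gives the second case of (ii).

*Step 4: circuits are large.* Let $p<l/2$ and $0<c<2d_K$. Fix $Kp/l<\kappa<K/2$, and take $\tau$ from Lemma A.2(b). A circuit $S$ has $\sum_v(\deg_Sv-1)_+\ge K|S|/2$. So whp every circuit has more than $\tau N$ windows or only $O(\log q)$ windows.

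In the second case it covers $u=O(\log q)$ positions in at most $u/l$ intervals, and every symbol on them occurs at least twice. The probability of this is at most
$$\sum_u\big(2u\,m^{1/l}q^{-1/2}\big)^u=o(1).$$

*Step 5: error-free storage.* By Lemma A.1(a) and a union bound, local convergence holds for all $n$ neurons at once. Suppose that storage fails with probability not tending to zero. We can then choose a sequence of outcomes satisfying the preceding whp statements, in each of which some neuron has a certificate $a\ne0$.

Its support contains a circuit. Scale $a$ so that its $\lfloor\tau N\rfloor$th largest entry is $1$. Fix $M$ and put $z_t=\min\{(a_t-1)_+,M\}$. At each cell, the largest $a_t$ is at most the sum of the others. Hence
$$\sum_{t\ni v}z_t-\max_{t\ni v}z_t\ge\frac12\Big(\sum_{t\ni v}z_t-\deg v\Big).$$
Sum over $v$. Integrating Lemma A.2(b) over the level sets of $z$ bounds the left side by $\kappa\sum z_t+o(N)$. Therefore
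$$(K/2-\kappa)\sum_tz_t\le Km/2+o(N).$$

This holds for every $M$. In a subsequential local weak limit, $a$ is thus a finite, nonzero, integrable certificate. Its conditional expectation given the labeled tree is a factor, and it is again a certificate by mass transport. This contradicts Step 3. □

The space of functions $f_w$ has dimension $(K+o(1))q^p$. So the capacity is strictly less than Cover's two examples per dimension. For first-order networks with $l=3,4,5$, it is about $5.508q$, $7.814q$ and $9.924q$. At a fixed delay, each additional order below $l/2$ gains a factor of order $q$.

We also obtain
$$\frac1{K-1}\le c_K(\beta)\le\frac{d_K}{\min(\beta,1-\beta)} .$$
Below the first bound the tree is finite, so its rows are independent. The second bound follows by thinning the majority label in the independent model.

## 5. Conclusion

We have analyzed the TDRNN on uniformly random sequences over a large, linearly independent vocabulary. For orders above $l/2$, the match law is whp the only obstruction to storage. For orders below $l/2$ and balanced patterns on $e^{o(q)}$ neurons, the capacity is $(2d_K+o(1))q^p$. For every order $p<l$ and every coding level in $(0,1)$, the threshold for a vanishing error rate is unaffected by feedback and is attained by local learning rules.

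We have not proved error-free storage up to $c_K(\beta)q^p$ for $p<l/2$ and $\beta\ne1/2$, nor settled error-free storage at $p=l/2$. Vocabularies with $q>n$ and non-uniform sources also remain open.

## Appendix A. Three lemmas

The first two lemmas allow any $1\le p<l$, with $m/N\to c>0$.

Let $\sigma$ be a face of size $j$, where $1\le j<p$. Its *link* consists of the windows and cells containing $\sigma$, with $\sigma$ erased. The other cells of these windows are *outer*. For every proper face, put $N_\sigma=q^{p-|\sigma|}$.

**Lemma A.1.** *In either model, the following hold for each fixed radius.*

(a) *Take finitely many independent uniform cells, or the $2^p$ corners of a random box of cells of one type. Their balls converge to independent balls of $\mathbb T$. The frequency of each unmarked labeled ball is within $\varepsilon$ of its limit with probability at least $1-e^{-\gamma N}$, for some $\gamma>0$.*

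(b) *The link of a uniform face on $j$ given places can be coupled, up to $o(N_\sigma)$ windows, with the independent model with parameters $(l-j,p-j,c,\beta)$. In this coupling the neighborhoods behind the outer cells are independent branches of $\mathbb T$. The same holds jointly with a second independent sample.*

**Proof.** Cut the sequence into blocks of $b=\lfloor\log q\rfloor$ symbols. Drop the windows that do not fit into a block together with their successors, and make the number of blocks Poisson. In the independent model, each window is its own block. This changes $o(N)$ windows. Degrees have bounded second moments, so only $o(N)$ balls change.

Explore the graph by asking for all blocks with a window containing a given face. In an ideal exploration, a face of size $j$ receives a Poisson number of new blocks, with mean $(c+o(1))q^{p-j}$. Each contains the face in a designated window, and its other symbols are fresh and independent. This produces the asserted trees. The labels are independent because the successors are fresh.

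The true Poisson exploration is obtained by deleting the blocks that contain an earlier query, or that contain the current query before the designated window. So a tree is affected only if it is involved in an occurrence of a query that the ideal exploration did not prescribe.

Whp the fresh symbols of finitely many trees differ from each other and from the starting symbols. Distinct queries then have distinct symbol sets, and no unprescribed occurrence is possible. This proves the convergence in (a). Changing one symbol changes the count of a given ball, including its boundary degrees, by a bounded amount. The bounded differences inequality gives the concentration.

For (b), first query $\sigma$ and then explore from the outer cells. Each queried cell has at least $p-j+1$ fresh symbols from its own tree. The other trees have $O(q^{p-j})$ blocks in expectation, so the cell occurs in one of them with probability $O(b/q)$. Hence only a vanishing fraction of the trees is affected. A second sample merely adds an independent Poisson family of blocks. □

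For a set $S$ of windows and a set $T$ of cells, put
$$\operatorname{ex}(S,T)=\sum_{v\in T}(\deg_Sv-1)_+ .$$
Call $T$ *$\theta$-light* if each face of size $p-1$ lies in at most $\theta q$ of its cells. For a set $H$ of proper faces, let $G$ be the set of windows containing a member of $H$, and let $h=\sum_{\sigma\in H}N_\sigma$.

**Lemma A.2.** (a) *For each $\eta\in(0,1)$ there is $\theta>0$ such that whp, for all $S$, all $H$ and all $\theta$-light $T$,*
$$\operatorname{ex}(S,T)\le|S\setminus G|+\eta(|S|+h)+o(N).$$

(b) *For each $\kappa>Kp/l$ there is $\tau>0$ such that whp, for all $S$ with $|S|\le\tau N$,*
$$\operatorname{ex}(S,\text{all cells})\le\kappa|S|+o(N).$$

*The term $o(N)$ is uniform and does not depend on $\eta$. For connected $S$ it can be replaced by $\log(em)$.*

**Proof.** Independent windows embed in a sequence of length $O(N)$, so it suffices to treat the sequence model. Note that
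$$\sum_{H\ne\emptyset}e^{-h}\le(1+e^{-q})^{2^lq^{p-1}}-1=o(1).\tag{6}$$

(a) Let $k$ be the number of components of $S$ that miss $G$. We first prove the bound with error $\eta k\log(em/k)$, read as zero if $k=0$.

List the clusters of $S$ in three groups, and give each an *anchor*.

1. The clusters meeting $G$ come first, in time order. The anchor is the set of positions of one face from $H$.
2. Next come at most $k$ clusters, in time order, chosen so that every component is met. Their anchors are empty.
3. The rest follow in breadth-first order. Each shares a cell with a parent window in an earlier cluster. The anchor is the set of $p$ positions of that cell.

Read the symbols cluster by cluster, the anchor first and then the rest from left to right. Mark the incidences of $S$ with $T$. At each cell of $T$, call every incidence but the first completed one a *repeat*. There are $\operatorname{ex}(S,T)$ repeats.

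A repeat completed inside an anchor occupies a whole anchor of the third group. There are at most $|S\setminus G|$ such repeats.

Consider any other repeat. If its cell was completed earlier, its last symbol has at most $\theta q$ possible values given the past. If it is completed simultaneously with another incidence of the same cell, its last symbol equals one already read at distance less than $l$. So the last symbol belongs to a list, determined by the past, of at most $2lK\theta q$ values. Call such a position *forced*. Each forced position accounts for at most $lK$ repeats.

Put $u=|S|$ and $B=u+h+k\log(em/k)$. A violation of the bound needs at least $\eta B/(lK)$ forced positions. Fix $u$, $k$ and $H$. There are $e^{O(u)}$ choices of cluster shapes, anchors, marked incidences, forced positions and parents, since the parents form a monotone sequence.

Sum over the locations of the clusters, and include the probabilities that the anchors match. The three groups contribute at most
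$$\sum_g\frac{(mh/N)^g}{g!}=e^{O(h)},\qquad(em/k)^k,\qquad\max(1,m/N)^u .$$
A violation therefore has probability at most $e^{O(B)}(2lK\theta)^{\eta B/(lK)}$. This is at most $e^{-2B}$ for small $\theta$. A nonempty $S$ has $k\ge1$ or $H\ne\emptyset$, so by (6) the sum over $u$, $k$ and $H$ is $o(1)$.

For connected $S$ we have $k\le1$. In general, first remove the components that miss $G$ and are trees, since they satisfy the inequality with no error. The remaining components that miss $G$ contain cycles. By Lemma A.1 there are $o(N)$ of them, which gives the error $o(N)$.

(b) Fix a small $\eta$ and an integer $J\ge2^l/\eta$. Choose $1=\theta_0\gg\theta_1\gg\dots\gg\theta_J=\tau$. The *density* of a proper face $\sigma$ is the number of windows of $S$ containing it, divided by $N_\sigma$. For some $i$, at most $\eta|S|$ windows of $S$ have a face with density in $(\theta_{i+1},\theta_i]$.

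Let $H$ consist of the faces of density above $\theta_i$, so that $h\le2^l|S|/\theta_i$. Let $T$ consist of the cells of $S$ whose proper faces all have density at most $\theta_{i+1}$. This set is $l\theta_{i+1}$-light. By (a), with $2^{-l}\eta\theta_i$ in place of $\eta$,
$$\operatorname{ex}(S,T)\le|S\setminus G|+2\eta|S|+\text{error}.$$

Call a word *double* if it contains $\sigma,\sigma'\in H$ such that at most a fraction $\theta_{i+1}/\theta_i$ of the extensions of $\sigma\cap\sigma'$ to the places of $\sigma'$ lie in $H$. For fixed $H$, a uniform word is double with probability at most $2^l(h/N)\theta_{i+1}/\theta_i$.

Windows in one residue class modulo $l$ are independent. If $\theta_{i+1}$ is small enough, Chernoff's bound shows that more than $2^{-l}\eta\theta_ih$ windows are double with probability at most $le^{-h}$. By (6), whp this happens for no $H$. So at most $\eta|S|$ windows of $S$ are double.

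Take a window of $S$ that is not double and has no face of intermediate density. By Markov's inequality, its faces in $H$ are closed under intersection. If it has any, the least one is nonempty, because the empty face has density at most $\tau$. Each of its cells outside $T$ contains this least face.

Such a window therefore has at most $\binom{l-1}{p-1}=Kp/l$ cells outside $T$ if it lies in $G$, and none otherwise. Adding these incidences to the bound for $T$ gives $(Kp/l+O(\eta))|S|$ plus the error. □

**Lemma A.3.** *Let $A$ have entries in $\{0,\pm1\}$, at most $CN$ columns, and at most $C$ nonzero entries in each column. Suppose that $\dim\ker A=o(N)$. For each $\varepsilon>0$ there is $\delta>0$ such that, for large $N$, the set*
$$\mathcal W=\{w:\|w\|_1\le CN,\ \|Aw\|_1\le\delta N\}$$
*is covered by $e^{\varepsilon N}$ balls of radius $\varepsilon N$ in the metric $\sum_v\min(|w_v-w'_v|,1)$.*

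**Proof.** We use the following consequence of [15, Theorem 1]. For each $\varepsilon'>0$ there is $\gamma>0$ with this property. A subset of $[-1,1]^d$ that cannot be covered by $e^{\varepsilon'd}$ $\ell_1$ balls of radius $\varepsilon'd$ must $\gamma$-shatter a set $Y$ of at least $\gamma d$ coordinates. That is, there are levels $z_v$ such that, for every $Y'\subset Y$, some member is at least $z_v+\gamma$ on $Y'$ and at most $z_v$ on $Y\setminus Y'$.

Suppose that the covering fails. Apply this result to $\mathcal W$ clipped at $2C/\varepsilon$. Then $\mathcal W$ itself $\gamma$-shatters a set $Y$ of at least $\gamma N$ coordinates, with a new $\gamma$ independent of $\delta$. By convexity, its projection on $Y$ contains a cube of side $\gamma$.

For $w\in\mathcal W$, let $T=\{v:|w_v|>M\}$. Delete the rows that meet $T$ and the rows with $|(Aw)_i|>\sqrt\delta$. At most $(C^2/M+\sqrt\delta)N$ rows are lost. The remaining matrix $A'$ has $\|A'w\|_2^2\le\delta N$.

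So $w$ is within $\delta^{1/4}\sqrt N$ of the span of the eigenvectors of $A'^{\rm T}A'$ with eigenvalues at most $\sqrt\delta$. By (3), this span has dimension at most $\gamma N/2$ when $M$ is large and $\delta$ is small. As $A$ has at most $C^2N$ nonzero rows, there are at most $2^{C^2N}$ such spans.

Project them on $Y$. Comparison with a product of two Euclidean balls shows that each neighborhood covers at most a fraction $(C_\gamma\delta^{1/8})^{|Y|}$ of the cube. For small $\delta$ they cannot cover it. □

## Appendix B. Proof of Proposition 1

We use induction on $p$, for all $l>p$ and all rigid sets at once. The induction hypothesis enters only through links, and there are none when $p=1$.

Suppose that the proposition fails for some $\varepsilon$. Along a subsequence of $q$, choose outcomes and vectors $w$ with
$$\sum_{t\in Z\cup E}\min\{(Vw)^-_t,1\}=o(N),\qquad\min_{g\text{ null}}[w-g]_1>\varepsilon N.\tag{7}$$
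We may require that each of the countably many whp statements used below holds eventually. We pass to further subsequences freely.

A function tends to zero *in measure* if, for each $b>0$, it exceeds $b$ in absolute value on a vanishing fraction of its domain. An *$F$-word* is a word whose cells all lie in $F$. A vector is *$L$-minimal* if subtracting a null vector cannot decrease $[w]_L$. Values outside $F$ play no role, and we set them to zero.

### B.1. Minimal vectors

Let $F_I$ be the part of $F$ of type $I$, and let $\varphi_I>0$ be its limiting density. By Lemma A.1(a), the mean product of $1_{F_I}-\varphi_I$ over the corners of a box tends to zero. We then call $F$ *quasirandom*.

Repeated use of the Cauchy–Schwarz inequality gives the usual consequence. In the average over words of a product of bounded functions, $1_{F_I}$ can be replaced by $\varphi_I$ at cost $o(1)$, provided that each other factor is independent of some place in $I$.

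**Claim 1.** *Let $F$ be quasirandom and $L\to\infty$. Let $w$ be $L$-minimal with $[w]_L\le N$. If $f_w\to0$ in measure on $F$-words, then $w\to0$ in measure.*

We may assume that the empirical law of $|w|$ converges. Its limit is integrable, so
$$\omega(M):=M\limsup_q\frac1N\#\{v:|w_v|>M\}\to0\quad(M\to\infty).\tag{8}$$
Fix $M$. Let $\chi$ be the indicator of the $F$-words, and let $\mathrm E$ denote the average over words. Then $\mathrm E|f_{w^M}|\chi\le K\omega(M)+o(1)$. Define
$$\tilde w_I(x)=-\sum_{I'\ne I}\varphi_{I'}^{-1}\,\mathrm E\big[w^M_{I'}(X)\mid X_I=x\big].$$
For $s=\operatorname{sgn}(w_I^M-\tilde w_I)$, quasirandomness gives
$$\mathrm E[s\,f_{w^M}\chi]=\Big(\prod_{I'\ne I}\varphi_{I'}\Big)\mathrm E\big[1_{F_I}|w^M_I-\tilde w_I|\big]+o(1).$$
Hence $N^{-1}\sum_F|w^M-\tilde w|$ and $\mathrm E|f_{\tilde w}|\chi$ are both at most $C\omega(M)+o(1)$, with $C$ independent of $M$.

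The function $f_{\tilde w}$ is a sum of bounded functions of fewer than $p$ places. Approximating the absolute value by polynomials and using quasirandomness, we get
$$\mathrm E|f_{\tilde w}|\chi=\Big(\prod_I\varphi_I\Big)\mathrm E|f_{\tilde w}|+o(1).$$
Each term of the Hoeffding decomposition of $f_{\tilde w}$ has $L^1$ norm at most $2^p\mathrm E|f_{\tilde w}|$. Assign each term to a type containing its places. This gives $w'$ with $f_{w'}=f_{\tilde w}$ and $\|w'\|_1\le(C'\omega(M)+o(1))N$.

So $g=\tilde w-w'$ is null, and minimality yields
$$\sum_{|w_v|\le M}|w_v|\le\sum_{v\in F}|w_v^M-g_v|\le(C''\omega(M)+o(1))N.$$
Letting $M\to\infty$ proves the claim.

### B.2. Links

Fix a set $J$ of places with $1\le|J|<p$. In $\mathbb T$, keep only the cells whose types contain $J$, and regard the branches behind the other cells as independent marks. This is the tree for the parameters $(l-|J|,p-|J|)$. The set $Z$ is still rigid on it, because (R1)–(R4) survive the deletion of columns.

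By Lemma A.1(b), the link of a random face on $J$ is an instance of Proposition 1 of lower order, up to $o(N_\sigma)$ windows. The conditions on the outer cells of windows in $E$ only multiply $\pi$ by a positive constant. Changes in $o(N_\sigma)$ windows affect neither the proposition nor quasirandomness.

We can therefore declare all but a vanishing fraction of the nonempty proper faces of each size *good*, so that the induction hypothesis and quasirandomness hold along every sequence of good faces. Write $V^\sigma$ for the matrix of the link.

**Claim 2.** *Along good faces, let $w^\sigma$ be an $L_\sigma$-minimal vector in the link with $[w^\sigma]_{L_\sigma}\le N_\sigma$. If $(V^\sigma w^\sigma)^-\to0$ in measure on the link windows in $Z\cup E$, then $\min(|w^\sigma|,L_\sigma)\to0$ in measure.*

By induction, $w^\sigma$ is close in measure to a null vector of the link. If $L_\sigma$ is bounded, minimality gives the claim. If $L_\sigma\to\infty$, Claim 1 applies.

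We need one more whp statement. Uniformly over pairs of sets of proper faces, the number of windows containing a face from each set is within $o(N)$ of its expectation. This follows from Hoeffding's inequality on residue classes modulo $l$, since there are only $e^{O(q^{p-1})}$ pairs. We call it the *sampling bound*.

### B.3. Normalization

Let $\psi(L)=\min_{g\text{ null}}[w-g]_L$. The minimum is attained, as it is the least of finitely many $\ell_1$ approximation problems. For each $q$, the function $\psi$ is continuous, nondecreasing and bounded. Also $\psi(1)>\varepsilon N$.

Given $L>1/\varepsilon$, choose $L_0\ge1$ with $L_0N/\psi(L_0)=L$. Subtract the minimizing null vector from $w$, and multiply by $N/\psi(L_0)\le1/\varepsilon$. The new $w$ is $L$-minimal.

Let $L\to\infty$ so slowly that the following errors remain negligible after multiplication by $L^2$:

- the errors in (7), in Lemma A.2 and in the sampling bound;
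- the fraction of faces that are not good;
- the fraction of cells of $F$ that lack one of the two labels in $Z$, or that start a chain longer than (R4) permits.

The last fraction vanishes by (R2), (R4) and local convergence. Put
$$x_v=\min(|w_v|,L),\qquad e_t=\min\{(Vw)_t^-,L\}.$$
The *mass* of a set of cells is the sum of $x_v$ over it. We have
$$\sum_vx_v=N,\qquad\sum_{t\in Z\cup E}e_t=o(N).\tag{9}$$
We shall show that the total mass is $o(N)$, which contradicts (9).

### B.4. Weights of bounded size

**Claim 3.** *$w\to0$ in measure.*

In a local weak limit, $w$ is integrable and $V_Zw\ge0$. The certificate in (R2) gives $\mathbb E[a\,V_Zw]=0$, so $V_Zw=0$ in the limit. With $\omega$ as in (8), it follows that
$$\|V_Zw^M\|_1\le(K\Delta\,\omega(M)+o(1))N.$$
By (R3) and convergence of spectral measures, the finite matrix $V_Z$ has nullity $o(N)$. For each $\varepsilon_1>0$, Lemma A.3 therefore gives a net of $e^{\varepsilon_1N}$ vectors, determined by the first sample, which contains a $w'$ with $[w-w']_1\le2\varepsilon_1N$.

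Fix $b\in(0,1)$, and a net vector with $|f_{w'}|\ge b$ on at least $bq^l$ $F$-words. The number of $t\in E$ with $(Vw')_t\le-b$ has mean at least a constant times $N$. Changing one window of the second sample changes it by at most $2K+1$. So it is at least $\gamma N$ with probability $1-e^{-\gamma N}$, where $\gamma=\gamma(b)>0$. For $\varepsilon_1<\gamma/2$, this holds whp for all such net vectors.

Suppose that $|f_w|\ge2b$ on $2bq^l$ $F$-words. For small $\varepsilon_1$, its neighbor $w'$ is such a net vector. Each cell lies in at most one window of $E$, so $Vw\le-b/2$ on at least $\gamma N/2$ windows. This contradicts (9). Hence $f_w\to0$ in measure on $F$-words, and Claim 1 proves Claim 3.

### B.5. Scattered large weights

For a proper face, put
$$\bar x(\sigma)=N_\sigma^{-1}\sum_{v\supset\sigma}x_v .$$
Then $\bar x(\emptyset)=1$, $\bar x(\sigma)\le KL$ and $\sum_\sigma N_\sigma\bar x(\sigma)\le2^pN$. The mean of $\bar x$ over the extensions of a face $\rho$ to given places is at most $\bar x(\rho)$.

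The *ratios* of a cell with $x_v>0$ are the numbers $x_v/\bar x(\sigma)$, for its proper faces $\sigma$. We may assume that their mass-weighted distribution converges on $[0,\infty]$. By diagonalization there is $M'\to\infty$ such that
$$\lim_{M_0\to\infty}\limsup_q\frac1N\operatorname{mass}\{v:\text{some ratio lies in }(M_0,M']\}=0.\tag{10}$$

Let $U$ be the set of cells whose ratios all exceed $M'$. It is $(1/M')$-light, so Lemma A.2(a) applies to its subsets with some $\eta\to0$. Choose $M\to\infty$ with
$$M\le L,\qquad\eta M\to0,\qquad M^2/M'\to0 .$$
Call a cell *intermediate* if it has a ratio in $(M,M']$. By (10), these cells have mass $o(N)$. Let $e'_t$ be $e_t$ plus the mass of the intermediate cells of $t$. Degrees in $Z\cup E$ are at most $\Delta+1$, so $\sum e'_t=o(N)$. From now on, sums over $t$ run over $Z\cup E$.

A cell $v$ of $t$ *supports* $t$ if $y_tw_v>0$, and *opposes* $t$ if $y_tw_v<0$. Let $d_v$ be its degree in $Z\cup E$, and let $d_v^-$ count the windows there that it opposes. Let $p_t$ be the mass of the supporters of $t$ in $U$, and put
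$$z_t=\max_{v\in t\cap U}x_v,\qquad D_t=M\max_{\text{proper }\sigma\subset X_t}\bar x(\sigma),$$
where an empty maximum is zero.

An opposing weight is at most the sum of the supporting weights plus $(Vw)_t^-$. This inequality survives clipping at $L$. A cell of $t$ that is neither intermediate nor in $U$ has $x_v\le D_t$. Hence
$$z_t\le p_t+KD_t+e'_t.\tag{11}$$

For $0<s<L$, apply Lemma A.2(a) with
$$T=\{v\in U:x_v>s\},\qquad H=\{\sigma:(K+1)M\bar x(\sigma)>s\},$$
and with $S$ the set of windows of $Z\cup E$ meeting $T$. The integrals of $|S|$ and $h$ over $s$ are $O(N)$ and $O(MN)$. Integrating and using (11), we obtain
$$\sum_{v\in U}(d_v-1)x_v\le\sum_t\big(z_t-(K+1)D_t\big)_++o(N)\le\sum_t(p_t-D_t)_++o(N).$$
Now $\sum_tp_t=\sum_{v\in U}(d_v-d_v^-)x_v$, and the cells with $d_v^-=0$ have mass $o(N)$. Therefore
$$\sum_{v\in U}(d_v^--1)_+\,x_v+\sum_t\min(p_t,D_t)=o(N).\tag{12}$$

### B.6. Large weights concentrated in links

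Call a nonempty proper face $\sigma$ a *peak* if $\bar x(\sigma)>(M'/M)\bar x(\rho)$ for all $\rho\subsetneq\sigma$. We show that
$$\sum_{\text{peaks }\sigma}\ \sum_{t:\,\sigma\subset X_t}\min\{(V^\sigma w)_t^-,\bar x(\sigma)\}=o(N).\tag{13}$$
Each term is at most
$$K\Big(e_t+\sum_u\min\{x_u,\bar x(\sigma)\}\Big),$$
where $u$ runs over the supporters of $t$ that do not contain $\sigma$. A window has at most $2^l$ peaks. The terms $e_t$ and the intermediate cells thus contribute $o(N)$. So do the cells of $U$, by (12).

Any remaining $u$ has a proper face $\rho$ with $x_u\le M\bar x(\rho)$, and $\sigma\not\subset\rho$. By Markov's inequality, a uniform word containing $\rho$ contains a peak not inside $\rho$ with probability at most $2^lM/M'$. Apply the sampling bound to the peaks and the level sets of $\bar x$. The contribution of these cells is then $O(NM^2/M')+o(N)=o(N)$. This proves (13).

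The link of $\sigma$ has mass $N_\sigma\bar x(\sigma)$. By (13), we can discard peaks of total link mass $o(N)$ so that the others are good and satisfy $(V^\sigma w)^-/\bar x(\sigma)\to0$ in measure, uniformly.

A null vector of a link extends by zero to a null vector. So the restriction of $w/\bar x(\sigma)$ is $L/\bar x(\sigma)$-minimal, and Claim 2 applies. For each fixed $M_0$, the cells whose ratio at some peak is at most $M_0$ therefore have mass $o(N)$. By Claim 3, the same holds for the ratio at the empty face.

Take a cell of positive mass outside $U$ with no ratio in $(M_0,M']$. It has a minimal face at which its ratio is at most $M_0$. For large $q$ this face is empty or a peak. Letting $M_0\to\infty$ in (10), we conclude that the cells outside $U$ have mass $o(N)$.

### B.7. Chains

By (12) and Section B.6, the cells opposing at least two windows of $Z$ have mass $o(N)$. By the choice of $L$, so do the cells opposing none and the cells starting a forbidden chain.

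Every other cell $v$ opposes exactly one window $t\in Z$, and
$$x_v\le e_t+\sum_{u\text{ supports }t}x_u .$$
Passing repeatedly from such a cell to such a supporter traces a chain. By (R4), only boundedly many steps are possible. At each step a supporter is counted at most $K\Delta$ times.

Induction on the number of possible steps shows that these cells also have mass $o(N)$. The total mass is then $o(N)$, contrary to (9). □
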